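# HOW OFTEN THE STAFFING CURVE BENDS

Claude

*Autonomous unpublished manuscript*

## Abstract

The classical algorithm for cyclic staffing fixes the size of the workforce, solves a network problem, and searches along the resulting convex cost curve. We ask how many breakpoints this curve can have when there are $n$ periods, every shift lasts $k$ consecutive periods, and costs and demands are arbitrarily large. For $k\le 3$ the maximum is polynomially bounded. For every fixed $k\ge 4$ it is $n^{\Theta(\log n)}$, and the constant in the exponent grows at least exponentially with $k$. For every $\varepsilon>0$, shifts of length $O_\varepsilon(\log n)$ allow $2^{n^{1-\varepsilon}}$ breakpoints.

## 1. The Staffing Curve

Begin with the program

$$z(\tau)=\min\{cx:\ Ax\ge b,\ \mathbf 1x=\tau,\ x\ge 0\}.\tag{1.1}$$

Here $b$ and $c$ are nonnegative integer vectors, $k<n$, and $A$ is the $(k,n)$ matrix, whose column $j$ has 1's in rows $j,\dots,j+k-1$ modulo $n$. Thus $z(\tau)$ is the least cost of meeting the demands with exactly $\tau$ workers.

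Bartholdi, Orlin, and Ratliff [1] showed that for integer $\tau$, problem (1.1) is the dual of a network flow problem and has an integer solution whenever it is feasible. Since $z$ is convex, they could find the best workforce by Fibonacci search. Karp and Orlin [10] and Hartmann and Orlin [9] gave faster methods for equal costs. Eisenbrand et al. [5] used the same slicing to describe integer hulls.

A natural improvement would be to produce the whole curve, and with it the price of every head count. We show how far this is possible. Let $B(k,n)$ be the largest number of breakpoints of $z$ over all $b$ and $c$. Logarithms are binary, and $F_1=F_2=1,\ F_3=2,\dots$ are the Fibonacci numbers.

**Theorem 1.1:**

(a) If $k\le3$, then $B(k,n)\le n^{O(1)}$.

(b) If $k\ge4$ and $n$ is large enough in terms of $k$, then $B(k,n)\ge n^{E_k(\log n)/11}$, where $E_4=1$ and $E_k=F_{k-4}$ for $k\ge5$.

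(c) If $2\le k<n$, then $B(k,n)\le n^{k^{O(k)}\log n}$.

(d) For every $\varepsilon>0$ there is a $C$ such that $B(\lceil C\log n\rceil,n)\ge 2^{n^{1-\varepsilon}}$ for all large $n$.

We know of no earlier estimate of $B(k,n)$ beyond the count of at most $4^n$ bases. In general networks, the cost of a flow can have exponentially many breakpoints as a function of its value (Zadeh [13]). Disser and Skutella [4] achieve this with two nodes per layer, so narrowness alone cannot explain (c). Section 4 builds on their nested bridges.

The rate $n^{\Theta(\log n)}$ is familiar from parametric shortest paths (Gusfield [8], Carstensen [2], and, for planar graphs, Gajjar and Radhakrishnan [7]). There each arc length varies at its own rate, whereas here only the workforce varies. Section 8 borrows Gusfield's halving recursion.

Sections 2–5 prove the lower bounds, and Sections 6–9 the upper bounds.

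## 2. Networks Inside the Matrix

As in [1], put $x_j=y_j-y_{j-1}$. Extend $x$ periodically, so that $y_{j+n}=y_j+\tau$. The constraints become

$$y_j-y_{j-1}\ge0,\qquad y_j-y_{j-k}\ge b_j.\tag{2.1}$$

Let $G$ be the digraph on $\mathbb Z$ with *short* arcs $j-1\to j$ and *long* arcs $j-k\to j$. The residue classes modulo $k$ are its *lanes*. The *tension* of an arc $u\to v$ is $y_v-y_u$.

A *network* is a finite digraph with terminals $s,t$, a lower bound on each tension, and a linear objective in the differences of the potentials. All its data are rational. Its *curve* $h(\tau)$ is the least objective value subject to $y_t-y_s=\tau$. The curves we meet are convex and piecewise linear on an interval, and $+\infty$ elsewhere. Only interior breakpoints are counted.

A *copy* of $h$ is a function $\alpha h(\beta\tau+\gamma)+\delta\tau$ with rational parameters and $\alpha,\beta>0$. Up to an additive constant, which we ignore, it is the curve of a network on the same digraph.

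A *drawing* assigns disjoint vertex sets of $G$ to the nodes of a network. Each set must be connected, ignoring directions. Each arc $u\to v$ must be represented by its own arc of $G$, leading from the set of $u$ to the set of $v$.

**Lemma 2.1:** Suppose a network has a drawing within $\{0,\dots,n\}$, with $0$ assigned to $s$ and $n$ to $t$. Then its curve has at most $B(k,n)$ breakpoints.

**Proof:** Enlarge the sets to cover $\{0,\dots,n\}$. Take a compact interval in the domain of the curve $h$ with all breakpoints in its interior. Give the $2n$ constraints (2.1) new lower bounds:

- an arc representing a network arc receives that arc's bound;
- an arc inside one set receives $0$;
- every other arc, including those that wrap around, receives $-K$.

Write the objective using one vertex from each set.

If the inside arcs are held at tension $0$ and $K$ is large, the optimum is $h(\tau)$ throughout the interval. The same holds if we instead charge $M$ per unit of their tension, where $M$ exceeds the magnitudes of all basic dual multipliers of the restricted program. These multipliers do not depend on $\tau$.

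Finally, translate $x$ to make its lower bounds $0$, replace negative demands by $0$, add a constant to all costs, and clear denominators. None of these steps destroys a breakpoint. Q.E.D.

For $w\le k$, the vertices $j_0+i+kp$ with $0\le i<w$ and $0\le p<\ell$ form a rectangle with $w$ rows and $\ell$ columns. Its grid arcs point right and up. A network *fits* $w\times\ell$ if it can be drawn on this grid with the first column assigned to $s$ and the last to $t$. Repeating a row increases $w$.

**Observation 2.2:** A convex function with $m$ linear pieces on a compact interval is the curve of a network that fits $2\times(2m+1)$.

Use the drawing

$$\begin{matrix}s&s&v_1&v_1&v_2&\cdots&t\\ s&v_1&v_1&v_2&v_2&\cdots&t\end{matrix}$$

Consecutive nodes are joined in both directions. Confine the $i$th tension to an interval as long as the $i$th piece, and charge the slope of that piece.

**Observation 2.3:** A finite convex piecewise linear function of $y_v-y_u$ with $m$ breakpoints can be drawn in $2m$ columns as

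$$\begin{matrix}v&v&v&v&\cdots&v\\ v&p_1&v&p_2&\cdots&p_m\\ u&u&u&u&\cdots&u\end{matrix}$$

Indeed, minimizing $y_{p_i}-y_v$ subject to $y_{p_i}\ge y_v$ and $y_{p_i}\ge y_u+\theta_i$ gives one breakpoint, at $\theta_i$. Take a positive combination of these terms and add a linear one.

## 3. An Odometer

A *frame* of depth $r$ is a digraph with terminals $s,t$ in which every edge has a *level* in $\{1,\dots,r\}$ and is declared a *tie* or a *gap*. For each $j\le r$, the frame comes with potentials $y^j$ satisfying $y^j_t>y^j_s$, and with an $s$–$t$ flow $f^j$ of positive value. Edge flows may have either sign. On an edge of level $i$, the pair $(y^j,f^j)$ must have

(i) positive tension and positive flow, if $j=i$;

(ii) zero tension and zero flow, if $j>i$;

(iii) zero tension on a tie and zero flow on a gap, if $j<i$.

For a positive integer $\nu$, call a curve *$\nu$-rich* if it has at least $3\nu$ breakpoints.

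**Lemma 3.1:** Take a frame of depth $r\ge2$, and for each $j$ a $\nu_j$-rich curve $h_j$. The edges of level $j$ can be replaced by networks for copies of $h_j$ so that the resulting curve is $\nu_1\cdots\nu_r$-rich.

**Proof:** Let $\theta_{j,1}<\theta_{j,2}<\cdots$ be the breakpoints of $h_j$, and let $\sigma_{j,d}$ be the slope just left of $\theta_{j,d}$. For a large $K$ and each choice of digits $d_1,\dots,d_r$, form the *state*

$$y=\sum_jK^j\theta_{j,d_j}\,y^j,\qquad f=\sum_jK^j\sigma_{j,d_j}\,f^j.$$

Let an edge of level $j$ have tension $\alpha$ and flow $\beta$ under $(y^j,f^j)$. By (ii), its tension and flow in the state are

$$K^j\alpha(\theta_{j,d_j}+u)\quad\text{and}\quad K^j\beta(\sigma_{j,d_j}+v),$$

where $u,v=O(1/K)$. By (iii), $u=0$ on a tie and $v=0$ on a gap.

Fix $\eta>0$ smaller than every slope jump and every piece length. Put $g(\tau)=h_j(\tau)-\eta\tau$ for a tie, and $g(\tau)=h_j(\tau-\eta)$ for a gap. For a tie, $\sigma_{j,d}$ is interior to the subdifferential of $g$ at $\theta_{j,d}$. For a gap, $\theta_{j,d}$ is interior to the piece of $g$ with slope $\sigma_{j,d}$.

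Give the edge the copy $K^{2j}\alpha\beta\, g(\tau/(K^j\alpha))$. For large $K$, in every state, each edge's flow is then a subgradient of its cost at its tension.

Sum these subgradient inequalities and use conservation of flow. This shows that $y$ is optimal for $\tau=y_t-y_s$, and that the value $\varphi$ of $f$ is a subgradient of the resulting curve at $\tau$.

For large $K$, both $\tau$ and $\varphi$ increase strictly with $(d_r,\dots,d_1)$ in lexicographic order. If the curve has $m$ breakpoints, the graph of its subdifferential consists of at most $2m+3$ horizontal and vertical pieces. Each piece holds at most one of the points $(\tau,\varphi)$. Hence $2m+3\ge9\nu_1\cdots\nu_r$, and so $m\ge3\nu_1\cdots\nu_r$. Q.E.D.

## 4. Bridges

**Lemma 4.1:** Suppose a $\nu$-rich network fits $(w-1)\times\ell$ and a $\nu'$-rich network fits $(w-2)\times\ell'$. Then a $\nu\nu'$-rich network fits $w\times(4\ell+\ell')$.

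**Proof:** Take the frame with four *arms* $s\to u$, $s\to v$, $u\to t$, $v\to t$ of level 2 and a *bridge* $v\to u$ of level 1.

At level 2, give $s,u,v,t$ the potentials $0,1,1,2$ and put unit flow on every arm. At level 1, give them the potentials $0,1,0,1$ and send unit flow along $s,v,u,t$. The arms $s\to v$ and $u\to t$ are ties, and the other two are gaps. Apply Lemma 3.1, with the first network on the arms and the second on the bridge.

Draw five blocks from left to right:

1. the arm $s\to u$, above a row of $s$;
2. the arm $s\to v$, below a row of $u$;
3. the bridge, below a row of $u$ and above a row of $v$;
4. the arm $u\to t$, above a row of $v$;
5. the arm $v\to t$, below a row of $t$.

Each of $s,u,v,t$ receives a connected set. Q.E.D.

Starting from Observation 2.2 for $w=2,3$, induction gives

**Observation 4.2:** For $w\ge2$ and every $\nu$, some $\nu^{F_{w-1}}$-rich network fits $w$ rows and $O(5^w\nu)$ columns.

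**Proof of Theorem 1.1(d):** Fix $q$. Given a network, apply Lemma 4.1 $q$ times. Always use the given network on the arms. On the bridge, use the given network first and the latest result thereafter. Such a round adds $2q$ rows, multiplies the columns by $4q+1$, and raises the richness to the power $q+1$.

Starting from a 2-rich network, $i$ rounds give $2+2qi$ rows, $O((4q+1)^i)$ columns, and richness $2^{(q+1)^i}$. Choose $q$ with $\log(q+1)/\log(4q+1)>1-\varepsilon/2$, and let $k=\lceil 3q\log n\rceil$. Take the largest $i$ for which $k$ times the number of columns is at most $n$. Pad to $k$ rows, assign the remaining vertices to $t$, and apply Lemma 2.1. Q.E.D.

## 5. Three Wires Take Turns

Each bridge costs rows. But the lanes of $G$ close up into a cylinder, and among three wires on a cylinder each lies between the other two. This lets us add levels without adding lanes.

A *three-wire frame* is read from left to right. Three wires start at $s$ and end at $t$. A tie is a forward edge inserted in one wire. A gap is an edge from the current node of one wire to the current node of another.

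**Lemma 5.1:** For every $r$ there is a three-wire frame of depth $r$ with at most $6^r$ edges.

**Proof:** For $r=1$, put one tie on each wire, with tension 1 and flow 2.

To add a new highest level, surround every old tie by nine new edges. Call the wire of the old tie $Y$ and the other two $X$ and $Z$. The table lists the edges in order. It also gives the potentials, up to a common constant, and the flows on $X,Y,Z$ at the new level.

| Edges | Potentials afterwards | Flows afterwards |
|---|---|---|
| (start) | 0, 0, 0 | 2, 2, 2 |
| ties on $X$ and $Y$ | 2, 1, 0 | 2, 2, 2 |
| gap $Y\to X$ | 2, 1, 0 | 4, 0, 2 |
| the old tie on $Y$ | 2, 1, 0 | 4, 0, 2 |
| gap $Z\to Y$ | 2, 1, 0 | 4, 1, 1 |
| ties on $Y$ and $Z$ | 2, 3, 3 | 4, 1, 1 |
| gaps $X\to Y$ and $X\to Z$ | 2, 3, 3 | 2, 2, 2 |
| tie on $X$ | 3, 3, 3 | 2, 2, 2 |

Every new edge has positive tension and flow, while the old tie has neither. The old gaps lie between blocks, where the three potentials agree, and we give them no flow. This verifies (i) and (ii) for the new level.

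Contracting the new ties and deleting the new gaps restores the old frame. The old pairs $(y^j,f^j)$ therefore extend so as to satisfy (iii).

There are $3\cdot6^{r-1}$ ties and fewer gaps. Q.E.D.

**Proof of Theorem 1.1(b):** Give each wire a band of cyclically consecutive lanes. Any two bands are neighbors, and a band with at least two lanes can hand an outer lane to its neighbor. So $O(k^2)$ vertices suffice to give any chosen wire $k-2$ lanes. Do this before each edge, for the wire containing its tail.

For $k\ge5$, apply Lemma 3.1 to the frame of Lemma 5.1, using the network of Observation 4.2 with $w=k-3$. A tie is drawn within the wide band. For a gap, the tail keeps the lane farthest from the head. The other $k-3$ lanes hold the rectangle, whose last column joins the head.

For $k=4$, use any curve with $3\nu$ breakpoints. Draw the ties by Observation 2.2 and the gaps by Observation 2.3. The latter extends a gap's cost linearly beyond its domain, which does not disturb the states of Lemma 3.1.

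In both cases, a $\nu^{rE_k}$-rich network is drawn on $O_k(\nu6^r)$ vertices. Take $\nu=6^r$ and $r=(\log n)/(2\log 6)-O_k(1)$. Lemma 2.1 gives

$$\log B(k,n)\ \ge\ E_k\,r^2\log 6\ =\ (1-o(1))\,\frac{E_k\log^2n}{4\log6},$$

and $4\log 6<11$. Q.E.D.

## 6. Patterns on a Cylinder

We turn to upper bounds, with $k\ge2$. Each breakpoint is witnessed by strict convexity at three nearby points, so small perturbations of the data lose none. We may therefore take the demands to be positive reals, linearly independent over $\mathbb Q$. The polyhedron $\{x\ge0:Ax\ge b\}$ is then simple. It stays simple if we *void* some rows by making their demands negative.

The edge directions of these polyhedra can be scaled to integer vectors $d$ with entries at most $n!$ in magnitude. We take $c$ rational, with $cd\ne0$ for every nonzero integer vector $d$ of that size.

Call $\lambda$ *regular* if

$$\min\{(c+\lambda\mathbf 1)x:\ Ax\ge b,\ x\ge0\}\tag{6.1}$$

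has a unique optimum. Only finitely many $\lambda$ with finite optimum are irregular. Taking $-\lambda$ between consecutive slopes of $z$ shows that it suffices to count the vertices optimal at regular $\lambda$.

Regard the dual multipliers as nonnegative flows on the arcs of $G$. They are unique, and continuous in $\lambda$. At regular $\lambda$, an arc is tight exactly when its flow is positive.

The dual equations say that the total flow passing between $j-1$ and $j$ is $c_j+\lambda$. Hence the net outflow of a vertex is independent of $\lambda$. Call $S\subset\mathbb Z$ a *left set* if it contains all sufficiently small integers and no sufficiently large ones. Its net outflow is

$$\lambda+c(S),\tag{6.2}$$

where $c(S)$ is an integer combination of costs that depends only on $S$.

**Observation 6.1:** At regular $\lambda$, the tight arcs form a forest in $G$ whose components are unbounded in both directions. Modulo $n$ they form a connected graph with one cycle. As $\lambda$ grows, flow changes only around that cycle, in the direction of positive winding, at rate at most 1.

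To see this, note that the $n$ tight constraints are independent. If their graph modulo $n$ were disconnected, we could raise $y$ on one component and keep them all tight. So it is connected and has exactly one cycle. Independence forces the cycle to wind around the $n$ periods $p\ne0$ times. By (6.2), its flow changes at rate $1/|p|$.

Now lay $G$ along a cylinder, and call the axial coordinate *time*. Vertex $j$ is a segment of its lane, from time $2j$ to time $2j+2k$. The long arc into $j$ sits at time $2j$. The short arc into $j$ crosses the strip between two lanes at time $2j+1$. The short arcs cut these strips into segments, which are the faces of $G$.

Call vertices and arcs *black*, and faces and dual edges *white*. Vertices and faces together are *nodes*. A *window* is the part of the cylinder between two half-integer times. We use only windows with at most $4n^2$ arcs. Each end of a window meets $k$ nodes of each color, its *end nodes*.

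The *pattern* of a regular $\lambda$ on a window consists of the nodes, the tight arcs, and the duals of the slack arcs. A path or component is *crossing* if it joins the two ends. The *rank* of a pattern is its number of crossing components, which is at most $2k$.

Every pattern is a forest, and each of its components contains an end node. For black components this is Observation 6.1. A white cycle would enclose a vertex or separate the ends of the cylinder. A white component without end nodes would be surrounded by a tight cycle. Both contradict Observation 6.1.

Suppose that two regular values have potentials $y,y'$ and flows $f,f'$, and that their patterns on a window share a black crossing path $P$. We compare them by a function $\psi$ on the nodes.

- On vertices, $\psi=y-y'$.
- On faces, $\psi(\text{left of }e)-\psi(\text{right of }e)=f_e-f'_e$ for every arc $e$ of the window that is not on $P$.

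The second definition is consistent. A dual cycle avoiding $P$ bounds a disc, and $f-f'$ is conserved at the vertices inside it.

In the next lemma, connectivity refers to all edges of the given color in the window, except the duals of arcs of $P$.

**Lemma 6.2:** For either color and any $\alpha$, the sets $\{\psi>\alpha\}$ and $\{\psi<\alpha\}$ have at most $2k$ components in all.

**Proof:** We show that each component $U$ contains an end node. Suppose not. By symmetry, let $\psi>\alpha$ on $U$.

Let $U$ be black. An arc leaving $U$ has more slack under $y'$ than under $y$, so $f'=0$ there. Likewise $f=0$ on every arc entering $U$. Conservation of $f-f'$ now forces $f=f'=0$ on all these arcs. Thus $U$ contains a finite tight component, a contradiction.

Let $U$ be white. Its boundary is a nonempty union of cycles of $G$, which we traverse with $U$ on the left. A forward arc off $P$ has $f>f'$, so it is tight under $y$. A backward arc off $P$ is similarly tight under $y'$. Arcs of $P$ are tight under both.

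Hence $y-y'$ never increases along these cycles, and so it is constant on each. Every arc on them is then tight under both potentials, again a contradiction. Q.E.D.

## 7. One Fixed Path Is Enough

We need an adaptive form of the counting argument of Sauer [11] and Shelah [12]. Take $N$ linearly ordered *tests*. A *record* assigns signs to some of them. Two records *conflict* at a test if they give it opposite signs.

**Lemma 7.1:** Suppose that any two distinct records in a family conflict at the first test where they differ. Suppose also that no two have $d+1$ conflicts along which their signs alternate. Then the family has at most $(N+1)^d$ members.

**Proof:** This is clear if $N=0$ or $d=0$. Otherwise erase the last test. The shortened records satisfy the same hypotheses, and each comes from at most two records.

Those that come from two can be extended by either sign. No two of them have $d$ alternating conflicts, since the last test would supply one more. By induction the family has at most $N^d+N^{d-1}\le(N+1)^d$ members. Q.E.D.

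**Lemma 7.2:** There is a bound $Q=n^{k^{O(k)}}$ such that at most $Q$ patterns on a window contain a given black crossing path $P$.

**Proof:** Let $M_\rho$ be the largest number of such patterns of rank at least $\rho$, over all windows and all $P$. If this number is 0, replace it by 1. Thus $M_{2k+1}=1$. Since $P$ contains a crossing path of every subwindow, these bounds apply to subwindows too.

Fix the window and $P$, and consider the patterns of rank at least $\rho$ that contain $P$.

*Step 1: Exploring a component.* Fix a crossing path $W$ of either color, and restrict attention to the patterns containing it. Explore the component of $W$ by depth-first search. Scan edges clockwise around $W$ from a fixed starting place, and clockwise around each new node from the edge of arrival.

A *test* is a pair $(D,e)$. Here $D$ is the search path from $W$ to the current node, and $e$ is the edge being scanned there. The test asks whether $e$ belongs to the pattern.

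Order the tests lexicographically by the successive clockwise choices. Every search meets its tests in increasing order, and the answers so far determine the next test. So the first hypothesis of Lemma 7.1 holds. The answers determine the component.

*Step 2: There are few tests.* Suppose $D$ has an edge. Let its first edge have time $t_0$, and let its earliest and latest edges have times $t_1$ and $t_2$. Since the pattern is a forest, deleting the first edge separates the rest of $D$ from $W$.

Consider the window strictly between $t_0$ and $t_2$. Unless it contains no arc, it is crossed by $W$, by the other crossing components, and separately by $D$. Its rank is therefore at least $\rho+1$. The same holds between $t_1$ and $t_0$.

The path $D$ is determined by its first and last nodes, the three times, and the patterns on these two windows. So at most $N=n^{O(1)}M_{\rho+1}^2$ tests ever occur.

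*Step 3: There are few alternations.* Take two patterns and their function $\psi$. The union of $W$ and the paths $D$ of their conflicting tests is a tree common to both patterns. On it, $\psi$ has a constant value $\alpha$.

At a conflicting test $(D,e)$, the far end of $e$ has $\psi\neq\alpha$. The sign of $\psi-\alpha$ there depends only on the test and on which pattern contains $e$. We may therefore label the two answers to each test $+$ and $-$, once and for all, so that this sign is the first pattern's answer.

The conflicting edges leave the tree in clockwise order. Each ends in one of the at most $2k$ components of Lemma 6.2. These components are connected, mutually disjoint, and disjoint from the tree. By planarity, no two of them occur in the order $U,U',U,U'$.

A sequence on $m$ symbols with no such subsequence changes symbol at most $2m-2$ times [3]. So there are fewer than $4k$ alternating conflicts. By Lemma 7.1, the component of $W$ has at most $(N+1)^{4k}$ possibilities.

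*Step 4: Going around the cylinder.* Fatten the components of a pattern until they tile the window. The crossing components follow one another around the cylinder. Consecutive ones have opposite colors and share a boundary curve running from end to end.

The curve on the clockwise side of a crossing component $C$ can be traced from $C$ alone. So can the nodes and edges along its far side, because those edges are the planar partners of the absent edges at nodes of $C$. Thus $C$ determines a crossing path of the next crossing component.

Starting with $W=P$ and exploring at most $2k$ times, we find all crossing components. There are at most $(N+1)^{8k^2}$ outcomes.

*Step 5: The remaining components.* Each of these touches just one end. Let $t$ be the latest time of an edge in a component touching only the left end. The window from the left end to just before $t$ has rank at least $\rho+1$, unless it contains no arc. Its pattern, together with the edge at time $t$, accounts for all these components. The right end is symmetric. This step leaves at most $n^{O(1)}M_{\rho+1}^2$ choices.

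Altogether,

$$M_\rho\le\big(n^{O(1)}M_{\rho+1}^2\big)^{8k^2+1}.$$

Iterating $2k$ times gives $M_1\le n^{k^{O(k)}}$. Q.E.D.

## 8. Catching a Path

No crossing path need stay tight for all $\lambda$. We now show that one stays tight for long enough.

First we shorten the costs. Frank and Tardos [6] prove that for every $c\in\mathbb Q^n$ and positive integer $N$ there is an integer vector $\tilde c$, with entries of $O(n^3+n^2\log N)$ bits, such that $\tilde cd$ and $cd$ have the same sign for all integer $d$ with $\|d\|_1<N$.

A vertex is the unique optimum of (6.1) exactly when $(c+\lambda\mathbf 1)d>0$ for each of its edge directions $d$. Eliminate $\lambda$ from these inequalities. The existence of such a $\lambda$ then depends only on signs of products of $c$ with integer vectors of norm $2^{O(n\log n)}$. We may therefore assume that $c$ is integral and has $n^{O(1)}$ bits.

For each vertex to be counted, choose a nonintegral rational $\lambda$ with $n^{O(1)}$ bits at which it is the unique optimum. Let $\Lambda$ be the set of these choices.

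An interval is *good* for a window $I$ if some black crossing path of $I$ is tight at every member of $\Lambda$ in the interval. Let $T(I)$ be the least number of good intervals covering $\Lambda$.

**Lemma 8.1:** If $I$ is cut into windows $I_1$ and $I_2$, then

$$T(I)\le\big(T(I_1)+T(I_2)\big)\,Q^2n^{O(k)}.$$

**Proof:** If one vertex spans $I$, then $T(I)=1$. Assume otherwise. By common refinement, $\Lambda$ is covered by at most $T(I_1)+T(I_2)$ intervals that are good for both parts. Let $J$ be one of them. By Lemma 7.2, the members of $\Lambda\cap J$ have at most $Q^2$ patterns on $I$.

For each of these patterns, consider every way of deleting fewer than $2k$ arcs so that no black crossing path remains. The vertices before $I$ and those still connected to its left end form a left set $S$. Let $\Sigma$ be the set of all resulting integers $-c(S)$. Then $|\Sigma|\le Q^2n^{O(k)}$.

We may always delete one arc at a time, each from some surviving black crossing path. Each deletion splits a tree into two trees containing end nodes. So this process stops after fewer than $2k$ deletions. In particular, $\Sigma$ is nonempty.

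Let $\lambda\in\Lambda\cap J$ have distance $\delta$ from $\Sigma$. We claim that some black crossing path carries more than $\delta/(2k)$ on every arc. Otherwise the process above can delete only arcs with flow at most $\delta/(2k)$. No other arc carries flow across the resulting $S$. Then (6.2) gives $|\lambda+c(S)|<\delta$, a contradiction.

By Observation 6.1, this path stays tight within distance $\delta/(2k)$ of $\lambda$.

Group the members of $\Lambda\cap J$ by their nearest point of $\Sigma$ and by $i=\lfloor\log\delta\rfloor$. There are $n^{O(1)}$ possible values of $i$. Each group is covered by $4k$ intervals of length $2^i/(2k)$, and those which meet the group are good for $I$. Q.E.D.

**Proof of Theorem 1.1(c):** A window with one arc is spanned by a vertex, so it has $T=1$. For a window $I$ with $2n$ arcs, repeated halving gives $T(I)\le(Qn^k)^{O(\log n)}$. This window contains a copy of every constraint, so its pattern determines the optimal vertex. By Lemma 7.2,

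$$|\Lambda|\le T(I)\,Q\le n^{k^{O(k)}\log n}.$$

Q.E.D.

## 9. Three Lanes Are Too Few

For $k=1$ the curve is linear. Let $k\in\{2,3\}$. The *ports* of a long arc $g$ are the $k-1$ vertices in the other lanes that span its time. If $g$ is slack, a tight path can pass that time only through a port. The *port flow* of a port is its net inflow on arcs earlier than $g$.

**Observation 9.1:** For $k=3$, each port flow of $g$ agrees with a fixed nondecreasing function of $\lambda$ whenever $g$ carries no flow.

At such $\lambda$, the flow is the same as in the instance with the row of $g$ voided. In that instance, flow changes along a simple cycle of positive winding. This cycle passes each of the two ports at most once, so it never passes one backward.

**Lemma 9.2:** Let $k=3$, and let $I$ be the window strictly between two long arcs $g$ and $g'$. Consider the regular $\lambda$ at which $g,g'$ are slack and two disjoint tight paths join the ports of $g$ to those of $g'$. These values have only $n^{O(1)}$ patterns on $I$.

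**Proof:** Void the rows of $g$ and $g'$. This changes nothing at the values in question, and now both arcs are always slack.

Start at one such value, with paths $L$ and $R$. Increase $\lambda$ until, at $\lambda^\circ$, the flow on an arc $e$ of one path, say $L$, falls to zero. We show that $\lambda^\circ$ has only $n^{O(1)}$ possible values.

Just below $\lambda^\circ$, take the nearest slack long arcs before and after $e$. Between them all long arcs are tight. The tight forest there consists of three lanes and at most two short arcs, so it has $n^{O(1)}$ possibilities.

Each of $L$ and $R$ uses one port at each end of this stretch. Deleting $e$ splits a tree of the forest in two. One part avoids $R$, and so contains exactly one of the four ports.

By conservation on that part, the flow on $e$ is, up to sign, one port flow plus a constant determined by the forest and $e$. By Observation 9.1, $\lambda^\circ$ is the first value at which one of $n^{O(1)}$ monotone functions reaches one of $n^{O(1)}$ constants.

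Between consecutive candidates for $\lambda^\circ$, a pair $L,R$ that is once tight stays tight. Lemma 7.2 finishes the proof. Q.E.D.

**Proof of Theorem 1.1(a):** We count the values $\lambda^*$ at which the optimal vertex changes. Just below $\lambda^*$, the flow on some arc $e$ of the tight cycle is falling to zero. Delete all translates of $e$ by multiples of $n$. The remaining tight arcs form trees $T_i=T_0+in$, each with $n$ vertices, and we take $0\in T_0$.

The left set $S=\bigcup_{i\le0}T_i$ has no flow across it at $\lambda^*$. By (6.2), $\lambda^*=-c(S)$, so it suffices to count the sets $S$.

Such a set is determined by the long arcs it cuts, all of which lie within $O(n)$ of the origin. The translates of $e$ among them are consecutive translates, and so have $n^{O(1)}$ descriptions. Let $g_1,\dots,g_q$ be the others, in order of time. They are slack just below $\lambda^*$. If $q\le4$, there are $n^{O(1)}$ possibilities.

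Let $q>4$. Each of $g_1$ and $g_q$ has one end in $S$ and one outside. By translation, both $T_0$ and $T_1$ stretch from the time of $g_1$ to that of $g_q$. Hence $k=3$, and these two trees contain disjoint paths from the ports of $g_2$ to those of $g_{q-1}$.

Lemma 9.2 leaves $n^{O(1)}$ patterns on the window between $g_2$ and $g_{q-1}$. Every $T_i$ reaches outside this window. So the pattern, the arc $e$, and the membership of the end nodes in $S$ determine $S$ within the window. Again there are $n^{O(1)}$ possibilities. Q.E.D.

## 10. What Follows

**A. Cost against head count.** The final slope of $z$ is $\min_jc_j$. Subtracting this from every cost makes $z$ nonincreasing. Multiplying $b$ by a suitable integer makes every vertex of the staffing polyhedron integral. Every breakpoint is then an extreme efficient point of the integer problem that minimizes both cost and workforce. By Theorem 1.1(b), there can be $n^{\Omega(\log n)}$ such points even with four-period shifts.

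**B. Search against sweep.** For each fixed $k\ge4$, a method that lists the pieces of $z$ needs $n^{\Omega(\log n)}$ steps in the worst case. This does not affect the method of [1], which evaluates only a few points of the curve.

**C. The length of the shift.** Part (c) gives $B(k,n)\le2^{n^{o(1)}}$ whenever $k\log k=o(\log n)$, while part (d) gives nearly exponential growth at $k=O(\log n)$. For large $n$ the ratio $\log B(k,n)/\log^2n$ lies between $\Omega(1.6^k)$ and $k^{O(k)}$. We have not determined its exact dependence on $k$.
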